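# The Price of Replacing Monitors by Extended Regular Triggers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitor-triggered temporal logic hands control from a symbolic monitor to an LTL formula, once or repeatedly. We prove lower bounds for rewriting such specifications with regular triggers. A rewriting may combine any number of triggers by first-order means, and need only have the same controllers. It may not use new propositions, and its triggers have no local variables or look-around.

For $n\ge7$ we give a monitor with one $n$-bit variable and $2n+1$ input propositions such that every rewriting with complement-free triggers contains a trigger of length at least $(2^n-n)/2$. This holds even with intersection, fusion, first match and binary counters. It follows from a trade-off that also allows complement. For $k\ge128$ there is a $k$-state automaton over $\binom k2$ letters such that every generalised regular expression of star height $t$ for its language has a starred subexpression requiring $2^{k-t}/k$ nondeterministic states.

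Finally, repeating a co-safety formula of size $O(n)$ over six propositions can force a trigger that requires $2^n$ states, even when the monitor is trivial.

**Keywords:** synthesis · temporal logic · monitoring · succinctness · star height

## 1 Introduction

Triggers are a convenient way to say when a temporal obligation starts. Languages such as ForSpec [1], PSL and SystemVerilog Assertions write them as regular expressions with additional operators. Azzopardi, Piterman and Schneider [2] write them as monitors, that is, automata with variables. They also add an operator that restarts the monitor whenever a co-safety obligation has been met.

They describe their language as more succinct than regular-expression triggers, and observe that translating it incurs two costs. The states of the monitor are enumerated, and the co-safety formula becomes an exponential automaton. They prove no lower bound.

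It is not obvious that either cost is necessary. With intersection, an expression of length $n$ can have exponentially many states, so counting states does not separate it from a monitor with $n$ bits. Moreover, a translation can spread the work over many small triggers and the formula around them.

We show that both costs are unavoidable for triggers without local variables or look-around, provided no propositions are added. Each bound concerns a *single* trigger and holds however large the rest of the formula is.

- For the language that follows one item through swaps among $k\ge128$ places, we prove a trade-off between star height and the complexity of starred subexpressions (Theorem 2). All Boolean operations are allowed under stars.
- A monitor follows the item through $2^n$ places with one $n$-bit variable. Complement-free triggers need length $\Omega(2^n)$ to replace it, even with intersection, fusion, first match and counters (Theorem 3).
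- A repeating trigger of size $O(n)$ with the trivial monitor can only be replaced using a trigger that requires $2^n$ states (Theorem 4).

The main tool is a theorem on permutation groups from Babai's graph isomorphism algorithm [3]. It lets us show that a star of low complexity can start a new iteration only when the items are in one particular kind of arrangement. Routine proofs are in the appendix.

**Related Work.** Exponential lower bounds for translating automata into plain regular expressions are classical [6,8]. They do not extend to intersection, which can shorten expressions doubly exponentially [7]. Lange [10] and Bustan and Havlicek [5] study the power of such operators inside temporal logics. We know of no earlier exponential lower bound for translating symbolic automata into those logics.

McNaughton [11] bounded the ordinary star height of group languages from below, and our removal of one star at a time follows his idea. With complement, a recent preprint shows that star height three always suffices [13]. Our trade-off, which does not rely on that result, shows that any such collapse must use starred languages of exponential state complexity when the alphabet may grow.

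We use several known ideas: aperiodicity of concatenation [14], primality of simple groups [9], the structure of groups of binary relations [12], and the degree and group of a code [4]. What we add is their combination with Babai's theorem, and the resulting induction through nested stars.

## 2 Preliminaries

The *cuts* of a word $w$ are the places $0,1,\dots$ before, between and after its letters. We write $w[i,j)$ for the factor between cuts $i\le j$. We write $u\sim_L v$ if $xuy\in L\Leftrightarrow xvy\in L$ for all finite words $x,y$. NFAs have no $\varepsilon$-transitions.

**Monitor-Triggered Temporal Logic [2].** Traces are infinite words over $\Sigma=2^{\mathcal P}$, where $\mathcal P$ is divided into input and output propositions. A *monitor* $D$ reads inputs deterministically and updates variables by guarded transitions. It stutters when no guard holds, and flags at most once. The monitor $D_{\langle*\rangle}$ flags on its first event.

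A trace satisfies $D{:}\phi$ if the LTL formula $\phi$ holds at the position where $D$ flags, should there be one.

A co-safety formula $\varphi$ is built from constants and literals by $\wedge,\vee,X,U$. On a finite word, $X$ and $U$ must find their witnesses inside the word. A *tight witness* is a finite word that satisfies $\varphi$ and has no proper prefix that does.

The formula $(D;\varphi)^*$ is evaluated in rounds. A round runs $D$ until it flags. A tight witness must begin at the flagging event, and the next round starts just after that witness. A trace violates the formula exactly when some flag has no witness.

A Mealy machine *realises* a specification if all its traces satisfy it.

**Expressions.** We use the grammar
$$R::=\varepsilon\mid B\mid R\cup R\mid R\cap R\mid RR\mid R\circ R\mid R\mathbin{\&}R\mid \mathit{first}(R)\mid R^{[a,b]}\mid\overline R\mid R^*,$$
where $B$ is any set of letters and $a\le b$ are natural numbers.

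- The fusion $R\circ S$ consists of the words $ucv$ with $c$ a letter, $uc\in R$ and $cv\in S$.
- $R\mathbin{\&}S$ denotes $(R\Sigma^*\cap S)\cup(R\cap S\Sigma^*)$.
- $\mathit{first}(R)$ consists of the words of $R$ with no proper prefix in $R$.
- $R^{[a,b]}$ denotes $\bigcup_{a\le i\le b}R^i$, and $\overline R$ is the complement of $R$.

The *length* $|R|$ is the number of nodes in the syntax tree plus the number of bits in the counter bounds. The *height* of $R$ is its nesting depth of stars. We identify an expression with its language when convenient.

**Trigger Formulas.** A *trigger formula* is a first-order sentence whose variables range over cuts. Its atoms are $i<j$, "letter $c$ follows cut $i$", and "$i\le j$ and $w[i,j)\in R$". The expressions $R$ that occur are its *triggers*. This covers LTL with past operators and arbitrarily nested suffix implications by expressions.

A trigger formula over the same propositions *replaces* a specification if the two are realised by the same Mealy machines. In particular, an equivalent formula is a replacement.

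**Proposition 1.** *For every trigger formula $\Phi$ there is $m_0$ with the following property. Suppose $v\sim_R v^2$ for every trigger $R$ of $\Phi$. Then for all $m\ge m_0$, all finite $x$ and all finite or infinite $y$, the words $xv^my$ and $xv^{m+1}y$ agree on $\Phi$.*

**Permutation Groups.** Let $[k]=\{0,\dots,k-1\}$. Permutations act on the right. For $|I|\ge5$, every nontrivial normal subgroup of $\mathrm{Sym}(I)$ contains $\mathrm{Alt}(I)$, and $\mathrm{Alt}(I)$ is its own commutator subgroup. The *core* of a subgroup is the intersection of its conjugates.

**Theorem 1 (Babai [3, Theorem 1.3.1(a)]).** *Let $G$ be a permutation group on $d$ points, and let $\psi:G\to\mathrm{Sym}(I)$ be a surjective homomorphism. If $|I|>\max\{8,\,2+\log_2d\}$, then the image of some point stabiliser does not contain $\mathrm{Alt}(I)$.*

We also need the following standard estimate.

**Proposition 2.** *If $|I|=m\ge9$, every transitive subgroup of $\mathrm{Sym}(I)$ that does not contain $\mathrm{Alt}(I)$ has index at least $2^m/(2m)$.*

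### 2.1 Width

We measure how much information the matches of a language carry across one cut of one word.

**Definition 1 (Width).** The *width* of a language $L$ is the least $N$ such that, for every finite word $w$ and every cut $c$, the set
$$\{(i,j): i<c<j,\ w[i,j)\in L\}$$
is a union of at most $N$ rectangles $P\times Q$. The *star width* of an expression is the maximum of $1$ and the widths of its subexpressions of the form $R^*$.

**Proposition 3.** *A language with an $N$-state NFA has width at most $N$. A complement-free expression $R$ has width less than $2^{|R|}$.*

## 3 Triggers that Determine Permutations

Throughout this section, $W$ is a submonoid of $\Sigma^*$ and $\chi:W\to\mathrm{Sym}(I)$ is a surjective morphism, with $|I|\ge5$.

**Definition 2.** A language $L$ *determines* $\chi$ if $u\sim_Lv$ implies $\chi(u)=\chi(v)$ for all $u,v\in W$.

Our specifications have a single output $o$ and a distinguished input $\mathit{ask}$.

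**Definition 3.** Suppose that $0\in I$ and that $o$ holds throughout every word of $W$. A specification $\pi$ *tracks* $\chi$ if, for every trace $\sigma$ in which $o$ always holds:

1. $\sigma$ satisfies $\pi$; and
2. for $u\in W$, the trace $u\,\{\mathit{ask}\}\,\sigma$ violates $\pi$ exactly when $\chi(u)$ fixes $0$.

We first extract a group from any finite description of words.

**Lemma 1.** *Let $h$ be a morphism from $W$ to a finite monoid. There is a nonempty $z\in W$ such that $\chi(z)=1$, the element $e=h(z)$ is idempotent, and $G=e\,h(W)\,e$ is a group with identity $e$.*

*Suppose moreover that $h(v)=e$ implies $\chi(v)=1$. Then:*

1. *setting $\bar\chi(h(v))=\chi(v)$ for $h(v)\in G$ defines a surjective homomorphism $\bar\chi:G\to\mathrm{Sym}(I)$;*
2. *every family of normal subgroups of $G$ with trivial intersection has a member contained in $\ker\bar\chi$.*

*Proof.* The minimal ideal of the finite monoid $h(W)$ contains an idempotent $e$, and $e\,h(W)\,e$ is a group. Take $z_0$ with $h(z_0)=e$ and a nonempty $w\in W$. A suitable power $z$ of $z_0wz_0$ satisfies $h(z)=e$ and $\chi(z)=1$.

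If $h(v)=h(v')\in G$, choose $w$ with $h(w)=h(v)^{-1}$. Then $\chi(vw)=1=\chi(v'w)$, so $\bar\chi$ is well defined. It is surjective because $\chi(zuz)=\chi(u)$.

A normal subgroup not contained in the kernel has an image containing $\mathrm{Alt}(I)$. If normal subgroups $N$ and $N'$ both have such images, so does $N\cap N'$, because it contains $[N,N']$. Hence an intersection of such subgroups is never trivial. ∎

It follows that the work of following $\chi$ cannot be shared between triggers.

**Lemma 2.**

1. *If $\pi$ tracks $\chi$ and $\Phi$ replaces $\pi$, then some trigger of $\Phi$ determines $\chi$.*
2. *If an expression $E$ determines $\chi$, then so does some subexpression of the form $R^*$, possibly $E$ itself.*

*Proof.* Every operator other than star is first-order definable. For part 2, let $\Phi$ therefore be a trigger formula that defines $E$ on finite words and whose triggers are the maximal starred subexpressions of $E$.

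In both parts, let $L_1,\dots,L_r$ be the triggers of $\Phi$. Let $h$ be the product of their syntactic morphisms, restricted to $W$, and take $z,e,G$ from Lemma 1. We claim that $h(v)=e$ implies $\chi(v)=1$. Proposition 1 applies to such a $v$. Fix a multiple $m\ge m_0$ of $|I|!$.

In part 2 we obtain $v^m\sim_E v^{m+1}$. Thus $\chi(v)^m=\chi(v)^{m+1}$, which gives the claim.

In part 1, suppose $\chi(v)$ moves a point $j$. Choose $c,c'\in W$ such that $\chi(c)$ sends $0$ to $j$ and $\chi(c')$ sends $j$ to $0$. Put $u_1=cv^mc'$ and $u_2=cv^{m+1}c'$. Then $\chi(u_1)$ fixes $0$ and $\chi(u_2)$ does not.

Let $C_0$ be the machine that always outputs $o$. For $i=1,2$, let $C_i$ omit $o$ exactly when the inputs read so far are those of $u_i\{\mathit{ask}\}$. The machines $C_0$ and $C_2$ realise $\pi$, whereas $C_1$ does not. So some trace of $C_1$ violates $\Phi$. It is not a trace of $C_0$, so it has the form $u_1\{\mathit{ask}\}\sigma$. By Proposition 1, $u_2\{\mathit{ask}\}\sigma$ also violates $\Phi$. This is a trace of $C_2$, a contradiction.

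Now let $N_i$ be the kernel of the projection of $G$ onto its $i$th coordinate. These normal subgroups have trivial intersection, so some $N_i$ lies in $\ker\bar\chi$. If $u,u'\in W$ and $u\sim_{L_i}u'$, then $h(zuz)h(zu'z)^{-1}\in N_i$. Hence $\chi(u)=\chi(u')$. ∎

Next we pass from a language to a single state of an automaton. For an NFA, let $h(u)$ be the set of pairs of states joined by a path reading $u$. If the NFA's language determines $\chi$, then $h(u)=h(v)$ implies $\chi(u)=\chi(v)$, so all of Lemma 1 applies. For a state $p$ with $(p,p)\in e$, put
$$G_p=\{g\in G:(p,p)\in g\}.$$
This is a subgroup, since it contains $e$ and is closed under products.

**Lemma 3.** *Let an $N$-state NFA accept a language that determines $\chi$. There is a state $p$ with $(p,p)\in e$ such that:*

1. *the core of $G_p$ lies in $\ker\bar\chi$;*
2. *$[G:G_p]\le N$;*
3. *if $|I|\ge9$ and $[G:G_p]<2^{|I|-2}$, then $\bar\chi(G_p)$ does not contain $\mathrm{Alt}(I)$.*

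*Proof.* Since $e=e^{N+1}$, the pigeonhole principle gives, for each $(s,s')\in e$, a state $p$ with $(s,p),(p,p),(p,s')\in e$. So if $g$ belongs to every $G_p$, then $e\subseteq ege=g$. Multiplying repeatedly by $g$ gives
$$e\subseteq g\subseteq g^2\subseteq\dots\subseteq g^{|G|}=e.$$
Thus the cores of the groups $G_p$ have trivial intersection. Lemma 1 provides a state $p$ satisfying part 1.

For each $g\in G$ we have $(p,p)\in gg^{-1}$. Choose a state $s_g$ with $(p,s_g)\in g$ and $(s_g,p)\in g^{-1}$. If $s_g=s_f$, then $gf^{-1}\in G_p$. This proves part 2.

The quotient of $G$ by the core of $G_p$ is a permutation group on the cosets of $G_p$. By part 1, $\bar\chi$ factors through it. Its point stabilisers are the images of the conjugates of $G_p$, so Theorem 1 gives part 3. ∎

## 4 Replacing a Monitor

Fix distinct letters $\langle i,j\rangle\in\Sigma$ for $0\le i<j<k$. For $I\subseteq[k]$, let $\Sigma_I$ consist of those with $i,j\in I$. Let $\chi_I:\Sigma_I^*\to\mathrm{Sym}(I)$ send $\langle i,j\rangle$ to the transposition $(i\;j)$.

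### 4.1 Trading Height for Width

The central step removes a star of small width and loses only one point of $I$.

**Lemma 4.** *Let $|I|=m\ge9$. Suppose that $R^*$ determines $\chi_I$ and has width less than $2^m/(2m)$. Then $R$ determines $\chi_J$ for some $J\subset I$ with $|J|=m-1$.*

*Proof.* Write $\chi=\chi_I$. Take the minimal complete DFA of $R$, with transition function $\delta$. Add a state $\star$ with the same outgoing transitions as the initial state. For every transition entering an accepting state, add a copy entering $\star$. With $\star$ as its only initial and only accepting state, this NFA accepts $R^*$.

Take $h,z,e,G,p$ as in Lemma 3. From now on, paths read only letters of $\Sigma_I$. Let $C$ be the strongly connected component of $p$.

*Case 1: $\star\notin C$.* Loops at $p$ are paths of the DFA, so $(p,p)\in h(w)$ exactly when $\delta(p,w)=p$. Let $u,u'\in\Sigma_I^*$ with $u\sim_Ru'$, and put $g=h(zuz)$ and $g'=h(zu'z)$. The words $u$ and $u'$ act identically on the DFA. Hence
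$$fgf'\in G_p\iff fg'f'\in G_p\qquad\text{for all }f,f'\in G.$$
Taking $f'=g'^{-1}f^{-1}$ shows that $gg'^{-1}$ lies in the core of $G_p$. So $\chi(u)=\chi(u')$. Thus $R$ determines $\chi_I$, and any $J$ will do.

*Case 2: $\star\in C$.* We proceed in four steps.

*Step 1: the index of $G_p$ is small.* Choose a word $x$ that labels a path from $\star$ to $p$ and ends with $z$. Choose a word $y$ that labels a path from $p$ to $\star$ and begins with $z$. Then $h(yx)\in G_p$. For every $v$ with $h(v)\in G$,
$$xvy\in R^*\iff h(v)\in G_p.\tag{1}$$
The implication from right to left is immediate. Conversely, if $xvy\in R^*$, then $y\,xvy\,x$ labels a loop at $p$. So $h(yx)h(v)h(yx)\in G_p$, and hence $h(v)\in G_p$.

Let $g_1,\dots,g_d$ represent the right cosets of $G_p$. Since $G=e\,h(\Sigma_I^*)\,e$ is a group, we can successively choose words $u_a,v_a$ with images in $G$ such that
$$h(u_a\,x\,u_{a-1}\cdots x\,u_1)=g_a,\qquad h(v_1\,y\,v_2\cdots y\,v_a)=g_a^{-1}.$$
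Consider the following word, with the indicated cut:
$$xu_d\cdots xu_1\ \big|\ v_1y\cdots v_dy.$$
By (1), the factor from the start of $xu_a$ to the end of $v_by$ is in $R^*$ exactly when $g_ag_b^{-1}\in G_p$, that is, when $a=b$. No rectangle of matches contains two of these $d$ matches. Therefore $d<2^m/(2m)<2^{m-2}$.

Let $H=\bar\chi(G_p)$. By Lemma 3, $H$ does not contain $\mathrm{Alt}(I)$. Its index is at most $d$, so it is intransitive by Proposition 2.

*Step 2: states have cosets as labels.* If $u$ labels a loop at $p$, then so does $zuz$, and hence $\chi(u)\in H$. For $s\in C$, define $\lambda(s)=H\chi(u)$, where $u$ labels any path from $p$ to $s$. This is well defined, since two such paths can be closed into loops by the same return path. It has two properties:

- **(a)** If $u$ labels a path from $s\in C$ to $s'\in C$, then $\lambda(s')=\lambda(s)\chi(u)$.
- **(b)** For every right coset $\kappa$ of $H$ and every $u\in\Sigma_I^*$, some path inside $C$ reads $u$ from a state labelled $\kappa$.

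Property (a) is immediate. For (b), write $\kappa=H\chi(c)$. The word $(zcuz)^{|G|}$ has image $e$, so it labels a loop at $p$. Take the part of this loop that reads the $u$ following the initial $zc$.

*Step 3: an orbit avoids the label of $\star$.* Let $H_0$ be the stabiliser of the coset $\lambda(\star)$. It is conjugate to $H$, so it is intransitive on $I$. Choose $i$ in a largest orbit of $H_0$ and $j$ in another orbit. Put
$$J=I\setminus\{j\},\qquad \kappa_0=\lambda(\star)\,(i\;j),\qquad V=\{\kappa_0\rho:\rho\in\mathrm{Sym}(J)\}.$$
For $\rho\in\mathrm{Sym}(J)$, the permutation $(i\;j)\rho$ sends $i$ to $j$ and so is not in $H_0$. Hence $\lambda(\star)\notin V$.

Moreover, $H_0$ does not contain $\mathrm{Alt}(I\setminus\{i\})$. Otherwise its orbits would be $\{i\}$ and $I\setminus\{i\}$, contrary to the choice of $i$. So the stabiliser $(i\;j)H_0(i\;j)$ of $\kappa_0$ does not contain $\mathrm{Alt}(J)$. The kernel of the action of $\mathrm{Sym}(J)$ on $V$ is thus a normal subgroup not containing $\mathrm{Alt}(J)$. The action is therefore faithful.

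*Step 4: $R$ determines $\chi_J$.* Let $u,u'\in\Sigma_J^*$ with $u\sim_Ru'$, and let $\kappa\in V$. By (b), some path in $C$ reads $u$ from a state $s$ labelled $\kappa$ to a state $s'$. By (a), all its states have labels in $V$, so it avoids $\star$. Consequently
$$s'=\delta(s,u)=\delta(s,u').$$
Applying (a) to both words gives $\kappa\chi(u)=\kappa\chi(u')$. This holds for every $\kappa\in V$, so faithfulness gives $\chi(u)=\chi(u')$. ∎

**Theorem 2.** *Let $k\ge128$. If an expression of height $t$ and star width $N$ determines $\chi_{[k]}$, then*
$$2^tN\ \ge\ 2^k/k.$$
*Complement may occur anywhere in the expression.*

*Proof.* Suppose $N<2^{k-t}/k$. Since $N\ge1$ and $k\ge128$, we have $k-t\ge8$.

Consider a subexpression of height at most $t-s$ that determines $\chi_I$, where $|I|=m=k-s$ and $0\le s\le t$. The whole expression is one, with $s=0$. By Lemma 2, it has a subexpression $R^*$ that determines $\chi_I$. In particular $s<t$, so $m\ge k-t+1\ge9$ and
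$$N<2^{k-t}/k\le2^m/(2m).$$
By Lemma 4, $R$ is such a subexpression for $s+1$. Repeating this step reaches $s=t$, although we showed that $s<t$ always holds. ∎

The language $L_k=\{u\in\Sigma_{[k]}^*:\chi_{[k]}(u)\text{ fixes }0\}$ has a $k$-state DFA over $\Sigma_{[k]}$. It determines $\chi_{[k]}$, because a context can carry $0$ to any point and any point back to $0$. Proposition 3 now gives the following.

**Corollary 1.** *For $k\ge128$, every generalised regular expression of star height $t$ for $L_k$ has a starred subexpression whose language has no NFA with fewer than $2^{k-t}/k$ states.*

### 4.2 The Swap Monitor

Let $k=2^n$. Each input event consists of the bit $\mathit{ask}$ and two $n$-bit numbers $i,j$. The monitor $D_n$ has one $n$-bit variable $r$, initially $0$, and three transitions from its initial state:

| Guard | Effect |
|---|---|
| $\neg\mathit{ask}\wedge r=i$ | stay, with $r:=j$ |
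| $\neg\mathit{ask}\wedge r=j\wedge r\ne i$ | stay, with $r:=i$ |
| $\mathit{ask}\wedge r=0$ | flag |

It follows an item through swaps, and flags when asked while the item is in place $0$. Its description has size $O(n)$.

**Theorem 3.** *Let $n\ge7$ and $k=2^n$. Every trigger formula that replaces $D_n{:}o$ has a trigger whose height $t$ and star width $N$ satisfy $2^tN\ge2^k/k$. If the triggers are complement-free, this trigger has length at least $(2^n-n)/2$.*

*Proof.* Let $\langle i,j\rangle$ be the letter that encodes $i$ and $j$, contains $o$, and does not contain $\mathit{ask}$. After $u\in\Sigma_{[k]}^*$, the monitor has not flagged and $r$ is the image of $0$ under $\chi_{[k]}(u)$. So $D_n{:}o$ tracks $\chi_{[k]}$.

By Lemma 2, some trigger determines $\chi_{[k]}$, and Theorem 2 applies to it. If it is complement-free and has length $\ell$, then $t\le\ell$, and $N\le2^\ell$ by Proposition 3. Hence $2\ell\ge k-n$. ∎

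The bound on $2^tN$ is optimal up to a factor of $k^2$.

**Proposition 4.** *$D_n{:}o$ is equivalent to a trigger formula with one trigger, whose height and star width are both at most $k$.*

*Proof.* The values of $r$ form a $k$-state partial DFA for the words after which $D_n$ has not flagged and $r=0$. Kleene's construction turns it into an expression $E$ of height at most $k$. Each starred subexpression describes the loops at one state through a fixed set of states, so it has width at most $k$. The formula says that no prefix in $E$ is followed by a letter satisfying $\mathit{ask}\wedge\neg o$. ∎

## 5 Replacing a Repetition

We turn to the second cost. Here the permuted points are the positions at which the next round may start.

Let $n\ge4$ and $k=2n+2$. The inputs are $a,b,\mathit{bit},\mathit{mid},\mathit{ask}$. Define
$$\begin{aligned}
\mathit{same}&=(\mathit{bit}\wedge X^n\mathit{bit})\vee(\neg\mathit{bit}\wedge X^n\neg\mathit{bit}),\\
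\mathit{diff}&=(\mathit{bit}\wedge X^n\neg\mathit{bit})\vee(\neg\mathit{bit}\wedge X^n\mathit{bit}),\\
\mathit{eq}&=\mathit{same}\;U\;\mathit{mid},\\
\mathit{neq}&=\neg\mathit{mid}\;U\;(\neg\mathit{mid}\wedge\mathit{diff}),\\
\varphi_n&=(\neg\mathit{ask}\vee o)\wedge\Big(X^k\mathbf{tt}\ \vee\ \big(X^{k-1}\mathbf{tt}\wedge(\neg a\vee XX\mathit{eq})\big)\ \vee\ \big(X^{k-2}\mathbf{tt}\wedge b\wedge X\mathit{neq}\big)\Big).
\end{aligned}$$
The formula $\varphi_n$ is co-safety and has size $O(n)$.

**Theorem 4.** *For $n\ge4$, every trigger formula that replaces $(D_{\langle*\rangle};\varphi_n)^*$ has a trigger whose language has no NFA with fewer than $2^n$ states.*

*Proof.* For $x,y\in\{0,1\}^n$, let $\beta(x,y)$ be the following block of $k$ letters. Its first two input events are $\{a\}$ and $\{b\}$. The others spell $xy$ with $\mathit{bit}$, and $\mathit{mid}$ marks the first letter of $y$. The output $o$ holds throughout. The blocks and the letter $\{o\}$ freely generate a monoid $W$.

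Inspection of $\varphi_n$ shows that a round starting inside a word of $W$ has length $k$, with two exceptions. When $x\ne y$, a round starting at the first letter of $\beta(x,y)$ has length $k+1$, and one starting at the second letter has length $k-1$. The tests $\mathit{eq}$ and $\mathit{neq}$ are settled inside the block, so these lengths do not depend on what follows.

Define $\chi:W\to\mathrm{Sym}([k])$ by
$$\chi(\{o\})=(j\mapsto j-1\bmod k),\qquad
\chi(\beta(x,y))=\begin{cases}1&\text{if }x=y,\\(0\;1)&\text{if }x\ne y.\end{cases}$$
This morphism is surjective. By induction on $u\in W$, the first round not starting inside $u$ starts at position $|u|+j$, where $j$ is the image of $0$ under $\chi(u)$. Because of the disjunct $X^k\mathbf{tt}$, a round fails exactly when it starts at a letter satisfying $\mathit{ask}\wedge\neg o$. So the specification tracks $\chi$.

By Lemma 2, some trigger determines $\chi$. Suppose it has an NFA with fewer than $2^n$ states. Since $k\ge9$ and $2^n<2^{k-2}$, Lemma 3 gives a state $p$ such that $\bar\chi(G_p)$ does not contain $\mathrm{Alt}([k])$.

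Fix $c\in W$, and put $\rho=\chi(c)$ and $w_x=z\,c\,\beta(x,x)\,z$. Each word $w_x^{|G|}$ labels a loop at $p$. Choose one such loop for each $x$, and record its state between the two copies of $x$ in the displayed block of the first $w_x$. Two different strings $x,y$ record the same state. Splicing their loops gives a loop at $p$ labelled
$$z\,c\,\beta(x,y)\,z\,w_y^{|G|-1}.$$
The image of this word under $h$ lies in $G_p$. Since $\rho^{|G|}=1$, its image under $\chi$ is $\rho\,(0\;1)\,\rho^{-1}$. As $c$ was arbitrary, $\bar\chi(G_p)$ contains every transposition, a contradiction. ∎

This is optimal up to the constant in the exponent.

**Proposition 5.** *For every co-safety formula $\varphi$, the specification $(D_{\langle*\rangle};\varphi)^*$ is equivalent to a trigger formula whose only trigger has an NFA with $2^{O(|\varphi|)}$ states.*

*Proof.* Satisfaction of $\varphi$ is preserved by extending a finite word. So a word is a tight witness exactly when it satisfies $\varphi$ and ceases to do so when its last letter is deleted; here the empty word satisfies nothing. Reading backwards, a DFA can maintain the sets of subformulas true with and without that letter. Hence the set $T$ of tight witnesses has an NFA with $2^{O(|\varphi|)}$ states, and so does $T^*$. The formula says that $\varphi$ holds after every prefix in $T^*$. ∎

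## 6 Discussion

The procedure of [2] handles $D_n{:}o$ by attaching a one-state controller to the symbolic monitor. By Theorem 3, a procedure that first rewrites the specification with complement-free triggers must write exponentially many symbols. So the gain from keeping the monitor symbolic cannot be recovered by a better translation of this kind.

The restrictions matter. With $n$ additional outputs, a short LTL formula can describe the updates of $r$, and local variables inside triggers would serve the same purpose. Our expressions also cannot inspect letters outside the factor they match. Lemma 4 uses this when it represents the boundary between iterations by a single state. Features such as `$past` and sequence end-point tests are therefore not covered.

The proof of Theorem 2 shrinks the alphabet at each star, so it does not give the same trade-off over a fixed alphabet. Theorem 4 does use a fixed alphabet. All our lower bounds depend on the classification of finite simple groups through Theorem 1.

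## 7 Conclusions

We have shown that monitors and repetition are separate sources of exponential succinctness in monitor-triggered temporal logic. For triggers without local variables or look-around, and without new propositions, monitors force exponentially long complement-free triggers, and repetition forces exponentially large trigger automata. The surrounding first-order formula cannot absorb either cost.

**Future Work.** Our bounds on $2^tN$ and on automaton size are nearly matched by upper bounds, but the length bound is not. For $D_n{:}o$ we have a lower bound of $\Omega(2^n)$, while Kleene's construction gives length $2^{O(2^n)}$. We do not know where the truth lies when intersection is available. We also leave open whether repetition alone can force exponentially long triggers with intersection.

## A Proofs for Section 2

**Proof of Proposition 1.** We may assume that $v$ is nonempty. Divide $xv^my$ into blocks numbered $0,\dots,m+1$: first $x$, then the copies of $v$, then $y$. Assign each cut to the block of the letter following it, and assign the final cut of a finite word to the last block. A cut is then described by a block number and an offset.

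Consider cuts in blocks $s\le s'$. Since $v\sim_Rv^2$ for every trigger, the truth of each atom on these cuts depends only on:

- their offsets;
- whether each block is the first or the last; and
- whether $s'-s$ is $0$, $1$ or at least $2$.

Let $r$ be the quantifier rank of $\Phi$. Duplicator wins the $r$-round Ehrenfeucht–Fraïssé game on any two sufficiently long finite linear orders with successor and endpoints. Playing that strategy on block numbers and copying offsets wins the game on $xv^my$ and $xv^{m+1}y$. The required length depends only on $r$. ∎

**Proof of Proposition 2.** By Bochert's theorem [15, Theorem 14.2], a primitive subgroup of degree $m$ that does not contain the alternating group has index at least $\lceil m/2\rceil!$. This is at least $2^m/(2m)$ for $m=9,10$. Increasing $m$ by two multiplies the first quantity by at least six and the second by less than four.

A transitive imprimitive subgroup preserves a partition into $b\ge2$ blocks of size $a\ge2$. Its index is at least the number of such partitions, which is
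$$\prod_{i=2}^b\binom{ia-1}{a-1}.$$
The factor for $i=2$ is $\frac12\binom{2a}a\ge4^a/(4a)\ge4^a/(2m)$. Every other factor is at least $\binom{3a-1}{a-1}\ge2^a$: this binomial equals $5$ for $a=2$, and is at least $3^{a-1}$ for $a\ge3$. The product is therefore at least $2^m/(2m)$. ∎

**Proof of Proposition 3.** Fix a word $w$ and a cut $c$. For an NFA, the matches with an accepting run in a given state at $c$ form a rectangle. This proves the first claim.

For the second, atoms have width $0$. Suppose $R$ and $S$ have widths $r$ and $s$. We have the following bounds.

| Expression | Width at most |
|---|---|
| $R\cup S$, $R\circ S$ | $r+s$ |
| $R\cap S$ | $rs$ |
| $RS$ | $r+s+1$ |
| $R\mathbin{\&}S$ | $(r+2)s+(s+2)r$ |
| $R^*$ | $r+1$ |
| $R^{[a,b]}$ | $(b+1)(r+1)$ |
| $\mathit{first}(R)$ | $r$ |

Union and intersection are immediate.

For concatenation and star, either one factor of the match strictly crosses $c$, or $c$ is a boundary between factors. The matches of the second kind form one rectangle. For the first kind, take a rectangle $P\times Q$ for the crossing factor. Replace $P$ by the cuts from which the preceding factors can reach $P$, and $Q$ by the cuts that the remaining factors can reach from $Q$. The result is again a rectangle of matches.

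Fusion is handled in the same way, except that one of its two factors always crosses $c$. For $R^{[a,b]}$, also fix the number of preceding factors, which has at most $b+1$ values. The bound for $\&$ follows from its definition, since $\Sigma^*$ has width $1$.

If a first match $(i,j)$ lies in a rectangle $P\times Q$ of matches of $R$, then $j=\min Q$. So we can replace each nonempty rectangle by
$$\{i\in P:w[i,\min Q)\in\mathit{first}(R)\}\times\{\min Q\}.$$

Finally, consider the quantity "width plus one". By the table, it is at most $2(r+1)(s+1)$ for a binary operator, at most $2(r+1)$ for star and first match, and at most $2(b+1)(r+1)$ for a counter. If $b$ has $j$ bits, then $b+1\le2^j$. By induction, the width of any complement-free expression $E$, plus one, is at most $2^{|E|}$. ∎
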